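# Causal inference from single observations using Verma constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal graphs with hidden nodes predict independences that appear only after an intervention. These Verma constraints are derived for independent repetitions of an experiment. We ask whether they also follow from the algorithmic model of causality of Janzing and Schölkopf, in which each node is observed once, as a long string.

We treat constraints stating that two sets of variables become independent after an intervention. The intervened nodes must have no hidden parents and must influence neither each other nor the first set. We give a graphical condition under which such a constraint holds for incompressible strings whose joint letter frequencies are bounded away from zero. A violation then needs a linear amount of algorithmic dependence between the mechanisms. Under a second condition, the constraint can be violated with logarithmic dependence. The conditions are complementary when, for instance, only one relevant node descends from the intervention.

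Verma's original constraint fails, but a five-node relative survives. For that graph we determine all strictly positive limiting frequencies of incompressible strings that it explains.

## 1 Introduction to causal inference with hidden causes

Janzing and Schölkopf [1] proposed to base causal inference on Kolmogorov complexity instead of repeated sampling. They showed that if each string is computed from its parents by its own program, and the programs are independent, then d-separation implies algorithmic conditional independence.

When some nodes are hidden, the statistical theory predicts further equalities, the Verma constraints [2, 3, 4, 5]. For discrete variables, their general form accounts for all equality constraints of the model [6]. They are derived from the formula for the effect of an intervention, which has no evident meaning for a single observation. We ask whether they survive nevertheless.

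### 1.1 Verma constraints

Let $G$ be a directed acyclic graph with observed and hidden nodes, where hidden nodes have no parents. Each observed node $j$ has a finite alphabet $\Sigma_j$, and $\Sigma=\prod_j\Sigma_j$. The set $\mathrm{An}(A)$ of ancestors of $A$ includes $A$ and may contain hidden nodes.

Link two observed members of a node set if they have a common hidden parent. The resulting components are the *districts* of that set. Logarithms are binary.

**Definition 1 (Verma triple).** Disjoint nonempty sets $S,W,B$ of observed nodes form a Verma triple if:

1. no node of $W$ has a hidden parent;
2. no directed path leads from a node of $W$ to $S$ or to another node of $W$;
3. $S$ and $B$ have no common ancestor in the graph $G-W$ obtained by deleting $W$.

We discard all nodes outside $\mathrm{An}(S\cup B)$. Let $R$ be the set of proper descendants of $W$, and let $N$ consist of the observed nodes outside $W\cup R$. For a strictly positive law $P$ on $\Sigma$ and a value $a$ of $X_W$, put
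$$P_a(x_N,x_R)=P(x_N)\,P(x_R\mid x_N,a).$$
In a statistical causal model on $G$, this is the law after setting $X_W$ to $a$. Condition 3 then makes $X_S$ and $X_B$ independent under $P_a$. The *Verma constraint* of the triple says that
$$\operatorname{viol}(P):=\max_{a,s,b}\,\bigl|P_a(s,b)-P_a(s)P_a(b)\bigr|$$
vanishes.

Two examples will guide us. Both contain the path $s\to u\to w\to v$, with $S=\{s\}$ and $W=\{w\}$.

* In Verma's graph $G_1$, one hidden node points to $u$ and $v$. Here $B=\{v\}$.
* The graph $G_2$ has a fifth observed node $y$. One hidden node points to $u$ and $y$, and another to $y$ and $v$. Here $B=\{y,v\}$.

### 1.2 Seeking constraints beyond d-separation

The theory of [1] was extended to submodular information measures in [7]. Entropic inequalities for hidden causes [8] carry over to strings by [9]. They constrain joint complexities, and Section 2.2 shows that our constraints cannot be detected in this way. Bell-type arguments for individual strings appear in [10], and limits of network tests without independent rounds in [11]. We know of no earlier derivation of a Verma constraint from algorithmic independence.

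The obstacle is that a mechanism acts on whole strings. It can hide an error-correcting codeword in data that look random, and so send a message through $W$ that the letter frequencies do not show. Related constructions are Muchnik's secret descriptions [12] and keyed steganography [13].

Section 2 states the results and constructs such messages. Sections 3 to 5 show when they cannot affect the constraint. The guiding idea comes from lower bounds for locally decodable codes [14, 15]: information that can be read both locally and robustly can be read from a small sample.

## 2 Verma constraints for individual objects

### 2.1 Algorithmic explanations

An *observation* of length $n$ is a tuple $x$ of strings $x_j\in\Sigma_j^n$, one for each observed node. Its *type* $P_x$ is the empirical law of its $n$ columns. With $K$ denoting prefix complexity, its *redundancy* is
$$\operatorname{red}(x)=nH(P_x)-K(x)\ \ge\ -O(\log n).$$
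Small redundancy means that $x$ has no regularity beyond its letter frequencies.

**Definition 2 (explanation and defect).** An explanation of $x$ assigns a string $q_j$ to every node. A hidden node has the value $q_j$. For each observed node, the universal machine must compute $x_j$ from the program $q_j$ and the values of the parents. The defect is
$$\delta_G(x)=\min_q\Bigl[\sum_jK(q_j)-K(q)\Bigr],$$
where $q$ ranges over all explanations, without any bound on their length.

The defect measures how far $x$ is from the algorithmic model of causality [1, Postulate 6].

A linear lower bound on the defect also refutes the algorithmic Markov condition. Suppose that hidden strings of length $2^{o(n)}$ make the recursion formula of [1, Theorem 3] true up to $o(n)$. Taking shortest programs for the observed strings given their parents then yields $\delta_G(x)\le o(n)$.

### 2.2 The criterion

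We attach two sets to a Verma triple:

* $D$ is the union of those districts of $\mathrm{An}(R)$ that meet $R$.
* $D_0$ is the union, over $r\in R$, of the district of $r$ in $\mathrm{An}(r)$.

Clearly $D_0\subseteq D$.

**Theorem 1 (Verma constraints for single observations).** Let $(S,W,B)$ be a Verma triple.

**I.** Suppose that $S$ and $D$ have no common ancestor in $G-W$. For all alphabets and every $\theta>0$ there is $c>0$ with the following property. If $n$ is large, all entries of $P_x$ are at least $\theta$, and $\operatorname{viol}(P_x)\ge\theta$, then
$$\delta_G(x)+\operatorname{red}(x)\ge cn .$$

**II.** Suppose that $S$ and $D_0$ have a common ancestor in $G-W$. Then there are alphabets, a strictly positive $P$ with $\operatorname{viol}(P)>0$, and observations of every large length $n$ such that
$$P_x\to P,\qquad \delta_G(x)=O(\log n),\qquad \operatorname{red}(x)=O(\log n).$$

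The criterion is complete whenever $D=D_0$. This holds if $R$ is a single node. It also holds if the observed ancestors of $R$ lie on one directed path, as one sees by taking the last node of each district. In these cases the answer is the same at every precision from $O(\log n)$ to $o(n)$.

In $G_1$ we have $D=\{u,v\}$, so Verma's constraint fails. In $G_2$ the node $y$ is not an ancestor of $v$. Hence $D=\{v\}$ and the constraint holds. For $G_2$, all inequality constraints survive as well.

**Theorem 2 (complete description for $G_2$).** For a strictly positive law $P$ on arbitrary finite alphabets, the following are equivalent.

**I.** $P$ is the observed margin of a Bayesian network on $G_2$.

**II.** There are observations of lengths $n\to\infty$ with $P_x\to P$ and $\delta_{G_2}(x)+\operatorname{red}(x)=o(n)$.

A thought experiment shows the role of positivity. Let $X_s,X_y$ be independent fair bits, and let $X_v=X_s\oplus X_y\oplus E$, where $E$ is an independent bit with mean $1/4$. Independently of these, let $X_u$ be a uniform word of four bits. Consider two ways of generating $X_w$.

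* Under $P$, add to $X_u$ a noise word with full support and entropy $3$.
* Under $P'$, copy the first bit of $X_u$ and draw the other three afresh.

The law $P'$ is realized on $G_2$ with hidden fair bits $\kappa,\lambda$. Set the first bit of $X_u$ to $X_s\oplus\kappa$ and set $X_y=\kappa\oplus\lambda$. The node $v$ adds $\lambda\oplus E$ to the first bit of $X_w$.

The law $P$ is strictly positive and violates the constraint, so its typical samples have linear defect. Yet every subset of the five variables has the same entropy under $P$ and $P'$. Thus the joint complexities of the observed strings, known up to $o(n)$, do not distinguish the two cases.

### 2.3 Hidden messages

*Proof of Theorem 1.II.* Choose $r\in R$ and distinct nodes $y_0,\dots,y_k=r$ in $\mathrm{An}(r)$ such that consecutive nodes share a hidden parent, and $y_0$ has a common ancestor with $S$ in $G-W$. Choose also a directed path from $r$ to $B$. It avoids $W$ by condition 2, so condition 3 gives $k\ge1$.

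A *noisy copy* flips every bit independently with a fixed dyadic probability $p$, where $0<p<1/(40|G|)$ and $|G|$ is the number of nodes. Each use of a node below gets its own coordinates in that node's alphabet. Unused nodes are constant.

The common ancestor draws $n$ fair bits. Noisy copies are passed along its paths in $G-W$ to $S$ and to $y_0$. Call the string at $y_0$ the message $\kappa_0$. For $1\le j\le k$, a hidden parent gives $y_{j-1}$ and $y_j$ a uniform key $\kappa_j$ of $2^jn$ bits.

For large lengths, the greedy Gilbert–Varshamov construction gives computable binary codes of rate $1/2$ that correct any fraction of errors below $1/20$. For $0\le j<k$, the node $y_j$ outputs the carrier
$$C_j=\operatorname{Code}(\kappa_j)\oplus\kappa_{j+1},$$
written as $n$ letters. The intermediate nodes on a path from $y_j$ to $r$ pass on noisy copies of $C_j$.

The node $r$ knows $\kappa_k$ and decodes $\kappa_{k-1},\dots,\kappa_0$ in turn. This succeeds with probability tending to one. It then outputs a noisy copy of $\kappa_0$, and further noisy copies are passed on to $B$.

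For fixed $\kappa_0$, the map $(\kappa_1,\dots,\kappa_k)\mapsto(C_0,\dots,C_{k-1})$ is a bijection. So the carriers are uniform and independent of the message. The output law is therefore within $o(1)$ in total variation of $P^n$, where
$$P=P_{\rm message}\otimes P_{\rm carriers}$$
is strictly positive.

The nodes of $W$ hold only carrier coordinates. Hence the message coordinates keep their law under every $P_a$. The message bits in $S$ and in $B$ are correlated, so $\operatorname{viol}(P)>0$.

Each program consists of $O(\log n)$ fixed bits and $O(n)$ fair coin tosses. With probability tending to one, all tosses together are incompressible up to $\log n$, which gives $\delta_G(x)=O(\log n)$. Also with probability tending to one, $P_x=P+o(1)$ and
$$K(x)\ge-\log P^n(x)-\log n\ge nH(P_x)-\log n. \qquad\Box$$

## 3 Statistical independence from algorithmic independence

### 3.1 From strings to approximate models

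For a random string $Y$ of length $n$, let $Y_\bullet$ be its letter at an independent uniform position. Strings considered together use the same position.

**Definition 3 (approximate model).** An approximate model for $P$ consists, for lengths $n\to\infty$, of finitely valued noise variables $q_j$ at all nodes, functions $X_j=F_j(pa_j,q_j)\in\Sigma_j^n$ at the observed nodes, and two laws $\mu,\nu$ of $q$. We require that $\nu$ is a product law, that $\mathrm{KL}(\mu\|\nu)=o(n)$, and that under $\mu$
$$\operatorname{law}(X_\bullet)\to P,\qquad H(X)=nH(P)+o(n).$$

**Lemma 1 (existence).** If $P_x\to P$ and $\delta_G(x)+\operatorname{red}(x)\le o(n)$ along a sequence of observations, then $P$ has an approximate model.

*Proof.* Both summands are at least $-O(\log n)$, so each is $o(n)$. Define the lower semicomputable function
$$\mathbf m_G(y)=\sum_{q\text{ explains }y}\ \prod_j2^{-K(q_j)},$$
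and let $t=\lfloor-\log\mathbf m_G(x)\rfloor$. Since each node can print its own string, $t=O(n)$.

Given $x$ and $t$, the weights $2^t\prod_j2^{-K(q_j)}$ on the explanations of $x$ are lower semicomputable and have sum at most one. The conditional coding theorem [16] gives
$$K(q)\le K(x)+\sum_jK(q_j)-t+O(\log n)$$
for every explanation. Thus $t\le K(x)+o(n)$.

Let $\mathcal Y$ be the set of observations $y$ of length $n$ and type $P_x$ with $\mathbf m_G(y)>2^{-t-1}$. It contains $x$ and can be enumerated from $O(\log n)$ bits. Hence
$$K(x)-O(\log n)\le\log|\mathcal Y|\le nH(P_x).$$

Keep finitely many programs at each node, enough that the sum defining $\mathbf m_G(y)$ still exceeds $2^{-t-1}$ for every $y\in\mathcal Y$. Give each the probability $2^{-K(q_j)}$, and put the remaining mass on a dummy program. A program that produces no valid output is assigned a fixed default output. This defines $\nu$ and the $F_j$.

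To define $\mu$, draw $y$ uniformly from $\mathcal Y$ and then draw $q$ from $\nu(\,\cdot\mid X=y)$. Then $H(X)=\log|\mathcal Y|$ and $\mathrm{KL}(\mu\|\nu)\le t+1-\log|\mathcal Y|\le o(n)$. $\Box$

Unless stated otherwise, information quantities now refer to $\mu$. Conditional mutual information is the least divergence to a law with the corresponding conditional independence. Therefore
$$A\perp A'\mid C\ \text{ under }\nu\quad\Longrightarrow\quad I(A:A'\mid C)\le \mathrm{KL}(\mu\|\nu). \tag{1}$$
Moreover, every set $A$ of observed nodes satisfies
$$H(X_A)=nH(P_A)+o(n). \tag{2}$$
Indeed, $H(X_A)$ and $H(X\mid X_A)$ are at most $n$ times their single-letter counterparts, and their sum attains this bound up to $o(n)$. By (1) and (2), $P$ inherits every conditional independence that holds among the observed strings under $\nu$.

### 3.2 Features of strings

We next turn independence up to $o(n)$ bits into exact independence. The construction is modelled on the ultraproduct spaces of Elek and Szegedy [17].

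Fix a finite probability space for each $n$, and a nonprincipal ultrafilter on the lengths. From now on, limits and $o(n)$ are taken along this ultrafilter.

A *feature* is a sequence of random strings $Y$ of length $n$ on these spaces, over a fixed finite alphabet. For finitely many features, the joint law of their letters $Y_\bullet$ has a limit. These limits are consistent. By Kolmogorov's extension theorem, all $Y_\bullet$ become random variables on one probability space.

For a sequence $A$ of random variables, call $Y$ a *feature of $A$* if $H(Y\mid A)=o(n)$. Let $\mathcal F(A)$ be the σ-algebra generated by the letters of such features. A letterwise function of finitely many features of $A$ is again a feature of $A$. So the real-valued ones are dense in $L^2(\mathcal F(A))$.

**Lemma 2 (transfer).**

(i) If $I(A:A'\mid C)=o(n)$, then $\mathcal F(A,C)$ and $\mathcal F(A',C)$ are conditionally independent given $\mathcal F(C)$.

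(ii) Every feature $Y$ satisfies $H(Y_\bullet\mid\mathcal F(A))\ge\lim H(Y\mid A)/n$.

We use the strong functional representation lemma [18]. It states that for finite $X,Y$ there are a seed $V$ independent of $X$ and a function $Y'$ of $(X,V)$ such that $(X,Y')$ has the law of $(X,Y)$ and
$$H(Y'\mid V)\le I+\log(I+1)+4,\qquad I=I(X:Y).$$

*Proof.* (i) Let $X$ and $Y$ be real-valued features of $(A,C)$ and $(A',C)$ respectively. Then $I(X:Y\mid C)=o(n)$. Applying the representation lemma for each value of $C$ gives $H(Y'\mid V,C)\le\eta n$, with $0<\eta\to0$.

For each value of $C$, fix a seed at which the conditional value of
$$\mathbb E(X_\bullet-Y'_\bullet)^2+\frac{H(Y')}{n\sqrt\eta}$$
is at most its average over seeds. Now $Y'$ is a function of $(X,C)$ with $H(Y'\mid C)=O(n\sqrt\eta)$. It is therefore a feature of $C$, and in the limit
$$\mathbb E(X_\bullet-Y'_\bullet)^2\le\mathbb E(X_\bullet-Y_\bullet)^2.$$
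By density, $X_\bullet$ has the same distance to $L^2(\mathcal F(C))$ as to the larger space $L^2(\mathcal F(A',C))$. Its two projections therefore coincide. This holds for a dense set of $X_\bullet$, which proves (i).

(ii) For every feature $Y'$ of $A$,
$$H(Y\mid A)\le H(Y\mid Y')+o(n)\le nH(Y_\bullet\mid Y'_\bullet)+o(n).$$
Take the limit and then the infimum over $Y'$. $\Box$

## 4 Information that survives erasures

In the next lemma, a sender's data consist of $m$ blocks. The σ-algebra $\mathcal U_J$ describes the blocks in $J\subseteq[m]$. The σ-algebra $\mathcal V_J$ adds randomness held by a receiver, and $\mathcal M$ describes the sender's side. Assumption (b) expresses that the two sides share no secret key.

**Lemma 3 (erasure lemma).** For $\beta,\varepsilon\in(0,1)$ and $k\ge1$ there is an $m$ with the following property. Let $\mathcal U_J\subseteq\mathcal V_J$ be σ-algebras increasing in $J\subseteq[m]$, and let $\mathcal M\supseteq\mathcal U_{[m]}$. Assume that for all $J,J'$:

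(a) $\mathcal V_J\perp\mathcal V_{J'}\mid\mathcal V_{J\cap J'}$;

(b) $\mathcal V_J\perp\mathcal M\mid\mathcal U_J$.

Let $\mathcal S$ be a convex, $L^2$-closed family of random vectors in the unit ball of $\mathbb R^k$, and assume:

(c) $1_Eg+1_{E^c}g'\in\mathcal S$ whenever $g,g'\in\mathcal S$ and $E\in\mathcal U_{[m]}$;

(d) $\mathcal S$ has a $\mathcal V_J$-measurable member whenever $|J|\ge(1-\beta)m$.

Then for any random variables $f_1,\dots,f_k$ with values in $[0,1]$ there are $g\in\mathcal S$, a set $J$ with $|J|\le\varepsilon m$, and a bounded $\mathcal V_J$-measurable vector $h$ such that
$$\sum_{j=1}^k\mathbb E\,\bigl|\,\mathbb E[f_j(g-h)\mid\mathcal M]\,\bigr|\le\varepsilon .$$

*Proof.* Write $\|z\|^2=\mathbb E[\,|z|^2\mid\mathcal M]$. This is a random variable, and $\|\cdot\|$ obeys the triangle inequality almost surely. By (b), conditioning a $\mathcal V_J$-measurable variable on $\mathcal M$ is the same as conditioning it on $\mathcal U_J$.

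*Step 1: shortest members.* For $|J|\ge(1-\beta)m$, let $g_J$ be the $\mathcal V_J$-measurable member of $\mathcal S$ of least $L^2$-norm. The variable $N_J=\|g_J\|^2\in[0,1]$ is $\mathcal U_J$-measurable.

Let $J'\subseteq J$ both have size at least $(1-\beta)m$, and let $E\in\mathcal U_J$. By (c), $1_Eg_{J'}+1_{E^c}g_J$ competes with $g_J$. Convexity then gives $\mathbb E[1_E\langle g_J,g_{J'}-g_J\rangle]\ge0$. Since $E$ is arbitrary,
$$\|g_{J'}-g_J\|^2\le N_{J'}-N_J\quad\text{almost surely.} \tag{3}$$

*Step 2: a stable member.* Let $I$ range over the subsets of $[m]$ of size $\lceil(1-\beta/2)m\rceil$, and let $\operatorname{avg}_I$ denote the uniform average. For $t\le\beta m/2$, put
$$N_I^{(t)}=\max_{|A|\le t}N_{I\setminus A}.$$
This increases with $t$ and lies in $[0,1]$. There are at least a constant times $\log m$ numbers $t=3^i\lceil m^{2/3}\rceil$ with $3t\le\beta m/2$. For one of them, the variable
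$$e=4\operatorname{avg}_I\bigl(N_I^{(3t)}-N_I^{(t)}\bigr)$$
satisfies $\mathbb Ee=O(1/\log m)$. Fix this $t$.

For $I'=I\setminus C$ with $|C|\le t$, define $g^*_{I'}=g_{I'\setminus A}$. Here $A$ is chosen, at each sample point, as the first maximizer of $N_{I'\setminus A}$ over $|A|\le t$. This choice is $\mathcal U_{I'}$-measurable. So $g^*_{I'}$ belongs to $\mathcal S$ and is $\mathcal V_{I'}$-measurable.

Let $A$ and $A'$ be the maximizers for $I$ and $I\setminus C$. By maximality and (3),
$$N_{I\setminus(C\cup A')}\ge N_{I\setminus(C\cup A)}\ge N_{I\setminus A}=N_I^{(t)}.$$
The set $I''=I\setminus(A\cup C\cup A')$ has $N_{I''}\le N_I^{(3t)}$. Compare both $g_I^*$ and $g^*_{I\setminus C}$ with $g_{I''}$, using (3) on each $\mathcal M$-measurable event that fixes $A$ and $A'$. This gives
$$\|g_I^*-g^*_{I\setminus C}\|^2\le4\bigl(N_I^{(3t)}-N_I^{(t)}\bigr).$$

Now put $g=\operatorname{avg}_Ig_I^*\in\mathcal S$ and $g^C=\operatorname{avg}_Ig^*_{I\setminus C}$. Then $g^C$ is $\mathcal V_{[m]\setminus C}$-measurable, and
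$$\|g-g^C\|^2\le e\qquad\text{for all }|C|\le t. \tag{4}$$

*Step 3: concentration.* Let $E_J$ denote conditional expectation given $\mathcal V_J$. By (a), $E_JE_{J'}=E_{J\cap J'}$. Suppose that $C=J\triangle J'$ has at most $t$ elements. Then $E_Jg^C=E_{J'}g^C$. By (b), Jensen's inequality and (4),
$$\|E_J(g-g^C)\|^2\le\mathbb E[e\mid\mathcal U_J]=:\alpha_J^2 .$$
Let $\varphi_J\in[-1,1]$ be a fixed coordinate of $\mathbb E[f_jE_Jg\mid\mathcal M]$. It follows that
$$|\varphi_J-\varphi_{J'}|\le\alpha_J+\alpha_{J'}\qquad\text{if }|J\triangle J'|\le t. \tag{5}$$

Write $J\sim\lambda$ if $J$ contains each element independently with probability $\lambda$. Under any product measure with $m$ factors, two sets at Hamming distance at least $t$ have measures whose product is at most $\exp(-t^2/m)$ [19].

Put $\gamma=(\log m)^{-1/4}$, and take $m$ large. We have $\mathbb E\alpha_J^2=\mathbb Ee=O(\gamma^4)$. So, outside a set of sample points of probability $O(\gamma)$, the family $\{J:\alpha_J>\gamma\}$ has measure at most $\gamma$.

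At any remaining sample point, let $\varphi$ be a median of $J\mapsto\varphi_J$. By (5), the families
$$\{J:\alpha_J\le\gamma,\ \varphi_J\le\varphi\}\quad\text{and}\quad\{J:\alpha_J\le\gamma,\ \varphi_J>\varphi+2\gamma\}$$
are at distance more than $t$. The first has measure at least $1/4$. Hence the second has measure at most $4\exp(-m^{1/3})$. The lower tail is treated in the same way. Uniformly in $\lambda$, we obtain
$$\mathbb E\operatorname{avg}_{J\sim\lambda}\bigl|\varphi_J-\operatorname{avg}_{J'\sim\lambda}\varphi_{J'}\bigr|=O(\gamma). \tag{6}$$

*Step 4: extrapolation from small sets.* The commuting projections $E_J$ give the Hoeffding decomposition of $L^2(\mathcal V_{[m]})$. Its mutually orthogonal projections are
$$Q_A=\prod_{i\in A}(1-E_{[m]\setminus\{i\}})\prod_{i\notin A}E_{[m]\setminus\{i\}},$$
and $E_J=\sum_{A\subseteq J}Q_A$. Thus
$$T_\lambda:=\operatorname{avg}_{J\sim\lambda}E_J=\sum_A\lambda^{|A|}Q_A .$$

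We have $Q_Ag=\operatorname{avg}_I1_{A\subseteq I}\,Q_Ag_I^*$. For large $m$, the fraction of sets $I$ containing $A$ is at most $\rho^{|A|}$, where $\rho=1-\beta/4$. Cauchy–Schwarz gives
$$\sum_A\rho^{-|A|}\,\mathbb E|Q_Ag|^2\le1 .$$
Take $\lambda=\varepsilon/4$. The $L^2$-norm of $(1-T_\lambda)^\ell g$ is then at most $\sup_{d\ge0}\rho^{d/2}(1-\lambda^d)^\ell$. Choose $\ell$, independently of $m$, so that this is at most $\varepsilon/(4k)$.

With $c_i=(-1)^{i+1}\binom\ell i$, we have
$$1-(1-T_\lambda)^\ell=\sum_{i=1}^\ell c_iT_{\lambda^i}.$$
Draw nested sets $J_1\supseteq\dots\supseteq J_\ell$ with $J_i\sim\lambda^i$, and put $h=\sum_ic_iE_{J_i}g$. This vector is bounded and $\mathcal V_{J_1}$-measurable.

By (6), the error in the lemma has average at most $\varepsilon/4+O(k^22^\ell\gamma)$ over these sets. This is at most $\varepsilon/2$ for large $m$. The average of $|J_1|$ is $\varepsilon m/4$. By Markov's inequality, some choice has error at most $\varepsilon$ and $|J_1|\le\varepsilon m$. $\Box$

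## 5 Deriving the constraints

### 5.1 Proof of Theorem 1.I

If the statement were false, a subsequence of counterexamples would have types converging to a strictly positive $P$ with $\operatorname{viol}(P)\ge\theta$, and $\delta_G+\operatorname{red}\le o(n)$. By Lemma 1, it suffices to show that a strictly positive $P$ with an approximate model has $\operatorname{viol}(P)=0$.

*Step 1: independences in the graph.* We use the following variables.

* $U$ consists of the observed strings in $\mathrm{An}(R\cup S)\setminus(R\cup W)$.
* $Z$ is the part of $U$ that belongs to nodes of $D$ or to their parents.
* $L$ consists of the noise variables of $D$ and of its hidden parents.
* $M$ consists of $Z$ and the noise variables of $\mathrm{An}(B\setminus R)$ that are not in $L$.
* $\Xi$ consists of all noise variables except those of $W$.

Then $X_{B\setminus R}$ is a function of $(M,L)$, and $X_R$ is a function of $(X_W,Z,L)$. We claim that under $\nu$
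$$L\perp(M,U)\mid Z,\qquad X_S\perp M,\qquad X_W\perp\Xi\mid U. \tag{7}$$

For the first statement, write the event $U=u$ as one equation for each node of $U$. The equations at nodes of $D$ involve only $L$ and the value of $Z$. The others do not involve $L$. Within $\mathrm{An}(R)$, this is because $D$ is a union of districts. Within $\mathrm{An}(S)$, it follows from the hypothesis of the theorem. So the joint law factorizes as required.

For the second statement, $M$ depends only on the noise of ancestors of $B\cup D$ in $G-W$. None of these is an ancestor of $S$. The third holds because all parents of $W$ belong to $U$.

By (1), all three statements hold under $\mu$ up to $o(n)$ bits. The third also gives $X_W\perp X_N\mid U$ under $P$, and hence
$$P_a(u,b)=P(u)P(b\mid u,a). \tag{8}$$

*Step 2: erasing blocks.* Choose $0<\beta\le1/4$ with $P(a\mid u)\ge2\beta$ for all letters $a,u$. Given $\varepsilon\in(0,1)$, take $m$ from Lemma 3 with $k=1$.

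Give each position $i$ an independent label $\pi_i$. It equals $0$ with probability $\beta$ and is otherwise uniform on $[m]$. For $J\subseteq[m]$, let $U^J$ be the restriction of $U$ to the positions with label in $J$.

If $|J|\ge(1-\beta)m$, then $p_J:=\Pr(\pi_i\notin J)\le2\beta$. For each such $J$ and each letter $a$, define a string $\widetilde W^{J,a}$ as follows. If $\pi_i\notin J$, its $i$-th letter is $a$. Otherwise it is drawn from the law
$$\frac{P(\,\cdot\mid U_i)-p_J1_a}{1-p_J}.$$
Let $\Omega$ collect the labels and independent tables of these draws for all possible values of $U_i$. Then $\Omega$ is independent of the noise variables, and $\widetilde W^{J,a}$ is a function of $(U^J,\Omega)$. Given $\Xi$, this string has the product law $\prod_iP(\,\cdot\mid U_i)$.

By (2) and (7), the average divergence of $\mu(X_W\mid\Xi)$ from this product law is
$$nH_P(X_W\mid U)-H(X_W\mid\Xi)+o(n)=o(n).$$
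Marton's inequality [19] couples a law at divergence $d$ from a product law on $n$ letters to that product law, with expected Hamming distance at most $\sqrt{nd}$. Using fresh randomness, we can therefore generate a string $W^{J,a}$ from $(\Xi,\widetilde W^{J,a})$ such that:

* $(\Xi,W^{J,a})$ has the law of $(\Xi,X_W)$;
* $W^{J,a}$ and $\widetilde W^{J,a}$ differ in $o(n)$ positions on average.

In particular, each of these two strings has entropy $o(n)$ given the other.

Let $Y^{J,a}$ be the strings at $B$ computed from $\Xi$ and $W^{J,a}$. By construction, $\Omega$ is independent of $(\Xi,W^{J,a})$ given $(U,\widetilde W^{J,a})$. Together with (2), this gives
$$H(Y^{J,a}\mid U,\Omega)=H(Y^{J,a}\mid U,\widetilde W^{J,a})\ge nH_P(X_B\mid U,X_W)-o(n). \tag{9}$$

*Step 3: the limit space.* Apply Section 3.2 to finite spaces carrying all these variables, and put
$$\mathcal U_J=\mathcal F(U^J,Z,\Omega),\qquad \mathcal V_J=\mathcal F(U^J,Z,\Omega,L),$$
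$$\mathcal U=\mathcal F(U,\Omega),\qquad\mathcal M=\mathcal F(M,U,\Omega),\qquad \mathcal M_J=\mathcal F(M,U^J,\Omega).$$
Assumption (b) of Lemma 3 follows from $I(L:M,U\mid Z)=o(n)$ and Lemma 2(i).

For (a), use the reference law in which $U$ has independent letters with law $P_U$, the variable $L$ is drawn from $\mu(\,\cdot\mid Z)$, and $\Omega$ is independent. The divergence of the actual law from it is
$$\mathrm{KL}(\mu_U\|P_U^n)+I(L:U\mid Z)=o(n).$$
Under the reference law, the blocks of $U$ are independent given $(Z,\Omega,L)$. The argument for (1), followed by Lemma 2(i), gives (a).

The letters $(U_\bullet,W^{J,a}_\bullet,Y_\bullet^{J,a})$ have their joint law under $P$, and the first two are $\mathcal U$-measurable. By (9) and Lemma 2(ii), the third is independent of $\mathcal U$ given the first two. On the event $F=\{\pi_\bullet=0\}$ we have $W_\bullet^{J,a}=a$ almost surely. Consequently
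$$\Pr(Y^{J,a}_\bullet=b\mid\mathcal U)=P(b\mid U_\bullet,a)\qquad\text{on }F. \tag{10}$$
The right-hand side does not depend on $J$.

*Step 4: applying the erasure lemma.* Fix $a,s,b$, and put
$$f=1_F\,1\{(X_{B\setminus R})_\bullet=b_{B\setminus R}\}.$$
Let $\mathcal S$ be the family of $[0,1]$-valued $g$ satisfying
$$\mathbb E[fg\mid\mathcal U]=1_F\,P(b\mid U_\bullet,a).$$
It is closed and convex, and it satisfies (c). It also satisfies (d). Indeed, the indicator that the $B\cap R$ part of $Y_\bullet^{J,a}$ equals $b_{B\cap R}$ is $\mathcal V_J$-measurable, and it belongs to $\mathcal S$ by (10).

Take $g,J,h$ from Lemma 3, so that now $|J|\le\varepsilon m$. The variable $fh$ is $\mathcal F(M,U^J,\Omega,L)$-measurable, and $I(L:U\mid M,U^J,\Omega)=o(n)$. By Lemma 2(i), $\mathbb E[fh\mid\mathcal M]$ is $\mathcal M_J$-measurable. Clipping it to $[0,1]$ gives an $\mathcal M_J$-measurable $\chi$ with
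$$\mathbb E\,\bigl|\mathbb E[fg\mid\mathcal M]-\chi\bigr|\le\varepsilon .$$

On the other hand, $I(X_S:M)=o(n)$ and $H(U^J\mid\Omega)\le\varepsilon n\log|\Sigma|$. By (2) and Lemma 2(ii),
$$I\bigl((X_S)_\bullet:\mathcal M_J\bigr)\le\varepsilon\log|\Sigma|. \tag{11}$$

Let $\sigma=1\{(X_S)_\bullet=s\}-P(s)$, which is $\mathcal U$-measurable. The event $F$ is independent of $U_\bullet$. Hence (8), (11) and Pinsker's inequality give
$$\beta\,\bigl|P_a(s,b)-P_a(s)P_a(b)\bigr|=|\mathbb E[\sigma fg]|\le\varepsilon+|\mathbb E[\sigma\chi]|\le\varepsilon+\sqrt{\varepsilon\log|\Sigma|}.$$
Since $\varepsilon$ is arbitrary, $\operatorname{viol}(P)=0$. $\Box$

### 5.2 Proof of Theorem 2

I ⇒ II. With finite observed alphabets, the hidden variables can be taken finite [20]. Approximate all kernels by dyadic ones. Sampling from a fixed dyadic model gives logarithmic defect and redundancy, as in Section 2.3. Improving the approximation slowly enough with $n$ gives II.

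II ⇒ I. Lemma 1 gives an approximate model. Repeat Steps 1 to 3 of Section 5.1, with $k=\max(|\Sigma_y|,|\Sigma_v|^{|\Sigma_w|})$ in Lemma 3. Here $U=(X_s,X_u)$ and $Z$ is empty.

For $z\in\Sigma_y$, put $f_z=1_F\,1\{(X_y)_\bullet=z\}$. Let $\mathcal S$ consist of the random probability vectors $g$ on the set of maps $t:\Sigma_w\to\Sigma_v$ that satisfy
$$\mathbb E\Bigl[f_z\sum_{t:\,t(a)=z'}g(t)\Bigm|\mathcal U\Bigr]=1_F\,P(z,z'\mid U_\bullet,a)\qquad\text{for all }a,z,z'.$$
This family is closed and convex and satisfies (c). For (d), take the point mass at the map sending $a$ to the $v$-component of $Y_\bullet^{J,a}$, and use (10).

Take $g,J,h$ from Lemma 3. On $F$, the formula
$$\Theta(z,t)=\mathbb E[f_z\,g(t)\mid\mathcal M]$$
defines a random probability distribution. Let $\tau$ be its $t$-marginal.

As before, $\Theta$ is within $O(\varepsilon)$ in $L^1$ of an $\mathcal M_J$-measurable variable. Also $\tau$ is within $O(\varepsilon)$ of $1_F\mathbb E[h\mid\mathcal M]$, which is $\mathcal U_J$-measurable by (b). We have (11), and the same estimate gives $I(U_\bullet:\mathcal U_J)\le\varepsilon\log|\Sigma|$.

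Condition on $F$, and take a weak limit point of the laws of $(U_\bullet,\Theta)$ as $\varepsilon\to0$. This is possible because their range is compact. Testing against Lipschitz functions shows that in the limit $U=(X_s,X_u)$ has law $P_U$, and
$$X_s\perp\Theta,\qquad U\perp\tau,\qquad \mathbb E\Bigl[\sum_{t:\,t(a)=z'}\Theta(z,t)\Bigm|U,\tau\Bigr]=P(z,z'\mid U,a).$$
Since $\tau$ is a function of $\Theta$, these properties persist after conditioning on almost any value of $\tau$. Fix such a value.

Now define a Bayesian network on $G_2$. The hidden parent of $u$ and $y$ is $\Theta$. The hidden parent of $y$ and $v$ is an independent map $t$ with law $\tau$. The observed variables are generated as follows:

* draw $X_s$ from $P$;
* draw $X_u$ from its conditional law given $(X_s,\Theta)$;
* draw $X_w$ from $P(\,\cdot\mid X_u)$;
* draw $X_y$ from $\Theta(\,\cdot\mid t)$;
* set $X_v=t(X_w)$.

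The observed law is $P(x_s,x_u)\,P(x_w\mid x_u)\,P(x_y,x_v\mid x_s,x_u,x_w)$. This equals $P$, since $X_w\perp X_s\mid X_u$ under $P$ by (1) and (2). $\Box$

## 6 Conclusions

For incompressible observations with letter frequencies bounded away from zero, we have three findings.

(1) Algorithmic independence of mechanisms implies equality constraints beyond d-separation. These constraints cannot be read off the joint complexities of the observed strings.

(2) For Verma triples with $D=D_0$, a graphical test decides whether the constraint survives. Verma's original constraint does not.

(3) Noise can make inference possible. In $G_2$, a noiseless mediator can pass a message that no strictly positive mediator can pass, whatever its capacity.

The proof of Theorem 1.I uses only an approximate model. It therefore also applies to a strictly positive $P$ whenever statistical models $Q_n$ on $G$, with arbitrary interference among the $n$ units, satisfy $\mathrm{KL}(P^n\|Q_n)=o(n)$.

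The constant $c$ comes from compactness and is not explicit. We have not decided triples for which neither condition of Theorem 1 applies. Sequential interventions and constraints with conditioning variables are also not covered.
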